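# Local feedback equilibria of an advertising oligopoly under analytic demand and cost functions: A rank criterion for steady states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the stable steady states of smooth local feedback equilibria in an oligopoly in which each firm accumulates its own goodwill. Cournot profits and advertising costs are real analytic, spillovers are linear, and the discount rate is any positive number. "Local" means that strategies and deviations are confined to an invariant neighborhood. Suppose that, at an interior state, the advertising of each firm has a nonzero marginal effect on the profit of each rival. Then this state is a stable steady state of such an equilibrium if and only if the matrix of net marginal returns to advertising has rank at least two. In particular, three or more identical firms can sustain the steady state of the advertising cartel exactly, and two cannot. We also determine the symmetric steady states of symmetric equilibria. Finally, let there be $n\ge3$ firms, and let the matrix be invertible with no zero entry. Then local equilibria approximate, after rescaling, every smooth inward-pointing flow on an $(n-1)$-dimensional ball.

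**Keywords:** advertising; oligopoly; feedback equilibrium; steady state; conjectural variation

**JEL Classification No.:** C73, D43, L13.

## 1. Introduction

This paper asks which long-run outcomes are consistent with feedback advertising when demand and cost functions are not restricted to the linear-quadratic class. Cellini and Lambertini (2003) studied a linear-quadratic advertising oligopoly. Hattori and Tanaka (2019) allowed general functions. Without spillovers they obtained a single steady state equation for the closed-loop and feedback solutions, and ranked it against the open-loop solution according to whether outputs are strategic substitutes or complements. Their derivation, however, sets to zero the response of one firm's advertising to another firm's goodwill. Equilibrium does not require this.

Dockner (1992) related closed-loop steady states to conjectural variations. Jun and Vives (2004) compared open-loop and stable feedback steady states in a general symmetric duopoly by means of the sign of that response, and gave a full characterization in the linear-quadratic case. See also Reynolds (1987) and Figuières (2009). These comparisons do not tell which responses and which steady states occur in nonlinear equilibria.

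With one state variable, the Hamilton–Jacobi–Bellman (HJB) equation is an ordinary differential equation, and much more is known. Tsutsui and Mino (1990) and Dockner and Long (1993) found a continuum of locally defined equilibria, whose steady states can approach the cooperative one as the discount rate vanishes. Dockner and Wagener (2014) and Jaakkola and Wagener (2026) treat globally defined discontinuous strategies. With one stock for each firm we face a system of partial differential equations, and such systems may be ill posed (Bressan and Shen, 2004). Cai, Xepapadeas and de Zeeuw (2025) solve a game with two states numerically. We know of no earlier characterization of the steady states of smooth nonlinear equilibria in this setting.

Section 2 gives the model. Throughout, profits and costs are analytic near the interior state considered, and cross effects on profits are nonzero there. As in Tsutsui and Mino (1990), the equilibria we construct are local. Section 3 derives the equilibrium conditions.

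In Section 4 we state the main result: a state is a stable steady state if and only if an explicit matrix has rank at least two. The difficult case is that of a singular matrix, which includes the cartel. There every hypersurface through the steady state is characteristic, and the Cauchy–Kovalevskaya theorem does not apply.

In Section 5 we show that the symmetric steady states of symmetric equilibria correspond exactly to the conjectural variations in $(-1/(n-1),1)$, at every discount rate. Without spillovers, and under the usual sign and stability conditions on the output game, they lie on both sides of the open-loop steady state. In Section 6 we obtain cycles with three firms and chaos with four, when the matrix is invertible and has no zero entry. Section 7 gives two partial extensions to the whole state space. The Appendix contains the main construction.

## 2. The model

There are $n\ge2$ firms. Firm $i$ has goodwill $A_i$, output $q_i$, inverse demand $p_i(A_i,q_1,\dots,q_n)$ and production cost $c_i(q_i)$. It advertises at the rate $k_i\ge0$ at an increasing and convex cost $\gamma_i(k_i)$. Goodwill evolves according to
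$$\dot A_i=k_i+\beta\sum_{j\ne i}k_j-\delta A_i,\qquad 0\le\beta<1,\quad\delta>0 .$$
When $\beta=0$, a concave advertising technology is covered by measuring $k_i$ in units of goodwill produced.

Write the law of motion as $\dot A=\Gamma k-\delta A$. The matrix $\Gamma$ is invertible, so we may take $x=\Gamma^{-1}A$ as the state. Then
$$\dot x_i=k_i-\delta x_i .$$
Outputs do not affect the state, and we let the firms play a Cournot equilibrium at every state. Denote the resulting profit by $\pi_i(x)$. Firm $i$ maximizes
$$\int_0^\infty e^{-\rho t}\,[\pi_i(x(t))-\gamma_i(k_i(t))]\,dt,\qquad\rho>0 .$$

Fix a state $x^*$ with positive coordinates, and let $k^*=\delta x^*$. We maintain two assumptions.

**(A1)** Each $\pi_i$ is real analytic near $x^*$. Each $\gamma_i$ is real analytic near $k_i^*$, and $\gamma_i''(k_i^*)>0$.

**(A2)** $\partial\pi_i/\partial x_j\ne0$ at $x^*$ for all $j\ne i$.

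The first part of (A1) holds if $p_i$ and $c_i$ are analytic and the firms follow an interior Cournot equilibrium whose first order conditions have a nonsingular Jacobian. Multiplying each payoff by a positive constant, we may assume $\gamma_i''(k_i^*)=1$ in the proofs.

Define the matrix $G$ of *net marginal returns* at $x^*$ by
$$G_{ii}=\frac{\partial\pi_i}{\partial x_i}-(\rho+\delta)\gamma_i'(k_i^*),\qquad G_{ij}=\frac{\partial\pi_i}{\partial x_j}\quad(j\ne i).$$

Let $U$ be open and let $\phi:U\to[0,\infty)^n$ be a $C^1$ profile of advertising rules. Suppose that $U$ is forward invariant under $\dot x=f(x):=\phi(x)-\delta x$. A *deviation* of Firm $i$ is a bounded measurable path $k_i(t)\ge0$ that keeps the state in $U$ when the rivals use their rules.

The profile is a *closed-loop equilibrium from $x_0$* if no firm has a profitable deviation from the initial state $x_0$. It is a *feedback equilibrium on $U$* if this holds for every $x_0\in U$. A zero of $f$ is a *steady state*, and *stable* means Lyapunov stable.

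We write $G_i$ for the $i$th row of $G$, $e_i$ for the $i$th unit vector and $\mathbf 1$ for the vector of ones.

## 3. Advertising in a dynamic oligopoly: Equilibrium conditions

### Closed-loop solution

The following is a matrix form of the first order condition used by Dockner (1992) and Jun and Vives (2004).

**Lemma 1.** *Let $x^*$ be a stable steady state of a closed-loop equilibrium from $x^*$, and let $J=Df(x^*)$. Then $Q=G(\rho I-J)^{-1}$ has zero diagonal.*

*Proof.* By stability no eigenvalue of $J$ has a positive real part. Let Firm $i$ add a small constant $s$ to its rule during $0\le t\le1$. By stability the resulting path $x^s$ remains as near $x^*$ as we wish. Since $k_i^*>0$, this is a deviation for either sign of $s$.

We have $\|e^{Jt}\|\le C_0e^{\rho t/4}$ and $f(x)-J(x-x^*)=o(|x-x^*|)$. Gronwall's inequality gives $|x^s(t)-x^*|\le C_1|s|e^{\rho t/2}$, so we may differentiate the payoff under the integral sign.

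The derivative $y$ of $x^s$ at $s=0$ solves $\dot y=Jy+1_{[0,1]}(t)e_i$ with $y(0)=0$. The derivative of $k_i$ is $\dot y_i+\delta y_i$. After an integration by parts, the derivative of the payoff is
$$G_i\int_0^\infty e^{-\rho t}y\,dt=\frac{1-e^{-\rho}}{\rho}\,G_i(\rho I-J)^{-1}e_i .$$
This must vanish. ∎

### Feedback solution

The HJB equations are
$$\rho V_i=\pi_i-\gamma_i(\phi_i)+\nabla V_i\cdot(\phi-\delta x),\qquad\gamma_i'(\phi_i)=\frac{\partial V_i}{\partial x_i}.\tag{1}$$
A smooth solution on a forward invariant set $U$, with $V$ bounded on bounded subsets of $U$, gives a feedback equilibrium on $U$. Indeed, by convexity $\phi_i$ maximizes $k\,\partial V_i/\partial x_i-\gamma_i(k)$. Along any deviation we therefore have
$$e^{-\rho t}[\pi_i-\gamma_i(k_i)]\le-\frac{d}{dt}\big(e^{-\rho t}V_i\big),$$
with equality when $k_i=\phi_i$, and it remains to integrate.

We now magnify (1) around $x^*$. Let $Q$ be any matrix with zero diagonal. Write $g_i=\gamma_i'(k_i^*)$ and $\rho V_i^*=\pi_i(x^*)-\gamma_i(k_i^*)$, and put
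$$x=x^*+\varepsilon y,\qquad V_i=V_i^*+\varepsilon(g_iy_i+Q_iy)+\varepsilon^2v_i(y),\qquad\phi_i=k_i^*+\varepsilon a_i .$$
Let $\partial_i=\partial/\partial y_i$. The second equation of (1) and the law of motion become
$$a_i=\frac{(\gamma_i')^{-1}(g_i+\varepsilon\,\partial_iv_i)-k_i^*}{\varepsilon},\qquad\dot y=F:=a-\delta y .$$
Define $u_i^\varepsilon$ by
$$\pi_i(x^*+\varepsilon y)-\gamma_i(k_i^*+\varepsilon a_i)=\rho V_i^*+\varepsilon\big(\nabla\pi_i(x^*)\cdot y-g_ia_i\big)+\varepsilon^2u_i^\varepsilon(y,a_i).$$
These expressions extend analytically to $\varepsilon=0$, where
$$a_i=\partial_iv_i,\qquad u_i^0=\tfrac12y^TD^2\pi_i(x^*)y-\tfrac12a_i^2 .$$
Substituting in (1) and dividing by $\varepsilon\ne0$, we obtain the equivalent system
$$Gy+Q(F-\rho y)+\varepsilon\mathcal R=0,\qquad\mathcal R_i:=u_i^\varepsilon(y,a_i)+F\cdot\nabla v_i-\rho v_i.\tag{2}$$

We solve (2) by a Banach space form of Cauchy's method of majorants. Fix linear coordinates $\tau_1,\dots,\tau_n$ on the $y$-space. For a real power series $g$ in $\tau$, put
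$$[g]_m=\max_{|\nu|=m}|\partial_\tau^\nu g(0)|,\qquad\|g\|=\sum_{m\ge0}\frac{[g]_m}{m!},\qquad\|g\|_1=|g(0)|+\sum_{m\ge1}\frac{[g]_m}{(m-1)!}.$$
Let $\mathcal A$ and $\mathcal A^1\subset\mathcal A$ be the corresponding Banach spaces. Their elements converge for $\sum|\tau_s|\le1$. Differentiation in $\tau_s$ maps $\mathcal A^1$ to $\mathcal A$, and integration from $\tau_s=0$, denoted by $\mathcal I_s$, maps $\mathcal A$ to $\mathcal A^1$. Both have norm at most one.

Leibniz's rule gives $[gh]_m\le\sum_j\binom mj[g]_j[h]_{m-j}$, so $\mathcal A$ is a Banach algebra. The terms of degree $m$ in the Taylor series defining $a_i$ and $u_i^\varepsilon$ carry the factors $\varepsilon^{m-1}$ and $\varepsilon^{m-2}$. Hence, for $v$ in any bounded subset of $(\mathcal A^1)^n$ and $\varepsilon$ small, $F$ and $\mathcal R$ are smooth functions of $(\varepsilon,v)$ with values in $\mathcal A^n$.

**Lemma 2.** *Let $Q$ be invertible with zero diagonal, let $J=\rho I-Q^{-1}G$, and take $\tau=y$. Let $\bar v_j$ be polynomials with $\partial_j\bar v_j=(Jy)_j+\delta y_j$. For small $\varepsilon$, (2) has a unique solution $v^\varepsilon$ near $\bar v$ such that $v_j^\varepsilon=\bar v_j$ on $y_j=0$ for each $j$. It depends smoothly on $\varepsilon$, and $v^0=\bar v$. If the $\bar v_j$ are quadratic forms, then $F=Jy+O(|y|^2)$.*

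*Proof.* Equation (2) reads
$$F-Jy+\varepsilon Q^{-1}\mathcal R=0.\tag{3}$$
Put $v_j=\bar v_j+\mathcal I_jh_j$ with $h\in\mathcal A^n$. At $\varepsilon=0$ the left-hand side of (3) equals $h$, so the implicit function theorem applies. If the $\bar v_j$ are quadratic forms, the same argument works in the closed subspace of series without terms of degree zero or one. ∎

## 4. Advertising in a dynamic oligopoly: The set of steady states

Our main result is the following. It requires no symmetry.

**Theorem 1.** *Under (A1) and (A2), for any $\rho>0$, the following are equivalent.*

1. *$x^*$ is a stable steady state of a $C^1$ closed-loop equilibrium from $x^*$.*
2. *$x^*$ is an exponentially stable steady state of a real analytic feedback equilibrium on some neighborhood of $x^*$.*
3. *$\operatorname{rank}G\ge2$.*

*Proof.* Statement 2 implies statement 1 by definition.

Suppose that statement 1 holds and $\operatorname{rank}G\le1$. By (A2) no row of $G$ is zero, so $G=bc^T$ with all $b_i\ne0$. The matrix of Lemma 1 is then $Q=bd^T$ for some vector $d$. Its diagonal is zero, so $d=0$. Hence $G=Q(\rho I-J)=0$, a contradiction.

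That statement 3 implies statement 2 is proved in the Appendix. ∎

Thus closed-loop and local feedback solutions have the same *set* of stable steady states. In this sense the equivalence asserted by Hattori and Tanaka (2019) survives. The set, however, is open.

We record a piece of linear algebra for Section 6 and the Appendix. Let $H$ be an invertible matrix of order $r\ge2$ whose off-diagonal entries are nonzero. Put $N=H^{-1}\operatorname{diag}(H_{11},\dots,H_{rr})$. For a vector $\xi$ with no zero entry, define
$$b=N(1/\xi_1,\dots,1/\xi_r)^T,\qquad M=I-b\xi^T,\qquad h(\xi)=\xi^Tb=\sum_{i,j}N_{ij}\frac{\xi_i}{\xi_j}.\tag{4}$$
Since $(Hb)_j=H_{jj}/\xi_j$, the matrix $HM$ has zero diagonal.

**Lemma 3.** *For such an $H$ there is an invertible matrix $R$ with zero diagonal such that $\rho I-R^{-1}H$ is diagonalizable, has real negative eigenvalues, and has a left eigenvector $\xi$ with no zero entry.*

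*Proof.* If the diagonal of $H$ is zero, then $M=I$ for any $\xi$.

Otherwise let $H_{jj}\ne0$. The $j$th column of $H$ is not a multiple of $e_j$, so neither is that of $H^{-1}$. Hence $N_{ij}\ne0$ for some $i\ne j$. Take $\xi_i=\pm s$, $\xi_j=1/s$, and all other entries equal to one. Then $h(\xi)=\pm N_{ij}s^2+O(s)$ as $s\to\infty$, so we can arrange $h(\xi)<0$.

In both cases $M$ is diagonalizable, its eigenvalues $1$ and $1-h(\xi)$ are positive, and $\xi$ is a left eigenvector. Take $R=cHM$ with $c>0$ small. Then $\rho I-R^{-1}H=\rho I-M^{-1}/c$ has the required properties. ∎

## 5. Symmetric solutions, the open-loop solution and the cartel

In this section the firms are identical and the coordinates of $x^*$ are equal. Then $G$ has the eigenvalues
$$\Phi_C=G_{ii}+(n-1)G_{ij}\ \text{ on }\mathbf 1,\qquad\Phi_R=G_{ii}-G_{ij}\ \text{ on }\mathbf 1^\perp .$$
The equation $\Phi_C=0$ is the steady state condition of an *advertising cartel*, which chooses advertising jointly and leaves outputs to Cournot competition. The equation $\Phi_R=0$ is the corresponding condition when each firm commits to the advertising that maximizes its payoff minus the average payoff of its rivals.

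A profile is *symmetric* if it commutes with permutations of the firms. Its Jacobian $J$ then has an eigenvalue $-\lambda$ on $\mathbf 1$ and an eigenvalue $-\mu$ on $\mathbf 1^\perp$. Total goodwill adjusts at the rate $\lambda$, and differences between firms at the rate $\mu$.

**Theorem 2.** *Under (A1) and (A2), the symmetric state $x^*$ is a stable steady state of a symmetric feedback equilibrium on some neighborhood if and only if $\Phi_C\Phi_R<0$. Every such equilibrium satisfies*
$$\frac{\Phi_C}{\rho+\lambda}+(n-1)\frac{\Phi_R}{\rho+\mu}=0.\tag{5}$$
*Every pair $\lambda,\mu>0$ satisfying (5) occurs in a real analytic symmetric feedback equilibrium near $x^*$.*

*Proof.* Stability gives $\lambda,\mu\ge0$. The diagonal entries of $Q=G(\rho I-J)^{-1}$ are equal, and the left-hand side of (5) is its trace. So Lemma 1 gives (5). By (A2), $\Phi_C\ne\Phi_R$. Therefore both are nonzero and their signs are opposite.

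Conversely, if $\Phi_C\Phi_R<0$, then (5) has positive solutions $(\lambda,\mu)$. Each defines a matrix $J$ for which $Q$ is invertible with zero diagonal. Apply Lemma 2 with $\bar v_j=\mathcal I_j((Jy)_j+\delta y_j)$. The equations, the data and the norms are invariant under permutations, so the solution is symmetric by uniqueness. Take for $U$ a small sublevel set of a quadratic Lyapunov function for $J$. ∎

Equation (5) can be written as
$$G_{ii}+(n-1)\theta\,G_{ij}=0,\qquad\theta=\frac{\mu-\lambda}{n\rho+(n-1)\lambda+\mu}.$$
The conjectural variation $\theta$ ranges over $(-1/(n-1),1)$, whatever $\rho$ is. Outcomes near the cartel require fast matching of rivals' goodwill, but not patience.

Since $\partial\phi_j/\partial x_i=(\mu-\lambda)/n$, the steady state equation of Hattori and Tanaka (2019), which is $G_{ii}=0$, is the case $\theta=0$.

### Comparison with the open-loop solution

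Let $\beta=0$, so that $x=A$. When outputs and advertising are both precommitted, a symmetric steady state satisfies
$$\frac{\partial p_i}{\partial A_i}q_i=(\rho+\delta)\gamma'(\delta A_i).\tag{6}$$
Denote the derivatives of the marginal profit $p_i+q_i\,\partial p_i/\partial q_i-c'(q_i)$ with respect to $q_i$, $q_j$ and $A_i$ by $\Delta_0$, $\Delta_1$ and $\Psi$. Outputs are strategic substitutes if $\Delta_1<0$ and strategic complements if $\Delta_1>0$.

**Proposition 1.** *Let $\beta=0$, and let $x^*$ satisfy (A1) and (6) with positive outputs. Assume $\partial p_i/\partial q_j<0$, $\Psi>0$, and the Cournot stability conditions $\Delta_0+(n-1)\Delta_1<0$ and $\Delta_0-\Delta_1<0$. Then every symmetric state close enough to $x^*$, above or below it, is a stable steady state of a symmetric local feedback equilibrium. This holds for either sign of $\Delta_1$.*

*Proof.* Differentiating the Cournot conditions shows that $\partial q/\partial A$ has the positive eigenvalues $-\Psi/(\Delta_0+(n-1)\Delta_1)$ on $\mathbf 1$ and $-\Psi/(\Delta_0-\Delta_1)$ on $\mathbf 1^\perp$. By the envelope theorem and (6),
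$$G=\frac{\partial p_i}{\partial q_j}\,q_i\,(\mathbf 1\mathbf 1^T-I)\,\frac{\partial q}{\partial A}.\tag{7}$$
Hence $\Phi_C<0<\Phi_R$. These inequalities imply (A2), and they persist at nearby symmetric states. Apply Theorem 2. ∎

### Cartel

If $\Phi_C=0$, then (A2) gives $\Phi_R\ne0$, so $G$ has rank $n-1$. Theorems 1 and 2 yield the following.

**Proposition 2.** *Let $x^*$ be a symmetric steady state of the advertising cartel satisfying (A1) and (A2). If $n\ge3$, it is an exponentially stable steady state of an analytic local feedback equilibrium, and such an equilibrium must be asymmetric. If $n=2$, it is not a stable steady state of any $C^1$ feedback equilibrium.*

### Linear and quadratic example

Let $\beta=0$ and
$$p_i=\bar p+A_i-Bq_i-D\sum_{j\ne i}q_j,\qquad c(q_i)=cq_i,\qquad\gamma(k_i)=\tfrac\alpha2k_i^2,$$
with $0<D\le B$ and $\bar p>c$. Put $\Delta=2B+(n-1)D$ and $E=\alpha\delta(\rho+\delta)$, and assume $E>2B/(2B-D)^2$. Where all outputs are positive, $\pi_i=Bq_i^2$ and
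$$G=\operatorname{diag}\Big(\frac{2Bq_i}{2B-D}-EA_i\Big)-\frac{2BD}{(2B-D)\Delta}\,q\,\mathbf 1^T .$$
The symmetric stable steady states of symmetric local equilibria are therefore
$$A(m)=\frac{m(\bar p-c)}{E\Delta-m},\qquad\frac{2B}{\Delta}<m<\frac{2B}{2B-D}.$$
The open-loop steady state is $A(1)$.

If $n\ge3$, then $G$ has rank one only when its diagonal summand vanishes. By the assumption on $E$, this happens at just one state, the upper endpoint of the interval. Every other state with positive goodwill and outputs is a stable steady state of some local feedback equilibrium.

## 6. Advertising in a dynamic oligopoly: Cycles and chaos

Boldrin and Montrucchio (1986) and Dana and Montrucchio (1986) obtain arbitrary dynamics by choosing the payoffs and the discount factor. Here the payoffs and the discount rate are given, and only the equilibrium varies.

**Theorem 3.** *Let $n\ge3$, assume (A1), and suppose that $G$ is invertible and has no zero entry. Let $X$ be a smooth vector field on the closed unit ball of $\mathbb R^{n-1}$ that points strictly inward on the boundary. Fix an integer $m\ge1$ and a number $\varepsilon_0>0$.*

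*Then every neighborhood of $x^*$ contains the domain $U$ of an analytic feedback equilibrium with the following property. All equilibrium paths in $U$ approach an embedded forward invariant $(n-1)$-dimensional ball. In suitable coordinates the motion on this ball is $\dot z=\varepsilon\tilde X(z)$, where $\varepsilon>0$ and $\|\tilde X-X\|_{C^m}<\varepsilon_0$.*

*Proof.* We use the standard device of realizing a vector field on a slow manifold. Take $H=G$ in (4). The matrix $N$ has the same zero entries as $G^{-1}$, which is irreducible because $G$ is. Since $n\ge3$, there are distinct $l,i,j$ with $N_{li}N_{ij}\ne0$. As a function of $\xi_i$,
$$h(\xi)=\xi_i\sum_{p\ne i}\frac{N_{ip}}{\xi_p}+\frac1{\xi_i}\sum_{p\ne i}N_{pi}\xi_p+\text{constant}.$$
Choose $|\xi_j|$ small and $|\xi_l|$ large, with signs that make the first sum positive and the second negative. Then $h$ takes every real value as $\xi_i$ ranges over $(0,\infty)$. Choose $\xi_i$ so that $h(\xi)=1/2$.

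Now $Q=GM/\rho$ is invertible with zero diagonal, and
$$J=\rho I-Q^{-1}G=-2\rho\,b\xi^T .$$
Thus $Jb=-\rho b$, and $J$ vanishes on $\Sigma=\xi^\perp$. Identify $\mathbb R^{n-1}$ linearly with $\Sigma$ so that the ball of radius three lies in $\sum|y_j|<1/2$. By approximation we may assume that $X$ is polynomial.

Each $e_j$ is transversal to $\Sigma$. Hence there are polynomials $\bar v_j$ such that $\partial_j\bar v_j=(Jy)_j+\delta y_j$ everywhere and
$$\rho\bar v_j=u_j^0(y,\delta y_j)+Q_jX(y)\quad\text{on }\Sigma .$$
At $\varepsilon=0$ this gives $\mathcal R=-QX$ on $\Sigma$. Lemma 2 and (3) yield solutions of (2) with $F=Jy+\varepsilon Y(y,\varepsilon)$, where $Y$ is smooth and $Y(\cdot,0)=X$ on $\Sigma$. Writing $y=z+sb$ with $z\in\Sigma$, we obtain
$$\dot s=-\rho s+\varepsilon Y_1(z,s,\varepsilon),\qquad\dot z=\varepsilon Y_2(z,s,\varepsilon),\qquad Y_2(z,0,0)=X(z).$$
Choose $s_0>0$ small, and then $\varepsilon>0$ small. The field points strictly into the cylinder $\{|z|<1,\ |s|<s_0\}$. Its image $U$ in the $x$-space is therefore the domain of a feedback equilibrium.

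Fenichel's theorem (Fenichel, 1979; see Jones, 1995) applies to a smooth system of this form. For small $\varepsilon$ it gives a locally invariant graph $s=\zeta(z,\varepsilon)$ over $|z|\le2$, with $\zeta$ of class $C^{m+1}$ in $(z,\varepsilon)$ and $\zeta(z,0)=0$. Invariance of the graph implies
$$\frac d{dt}(s-\zeta)=(-\rho+O(\varepsilon))(s-\zeta)$$
in the cylinder, so the graph attracts every path. On it $\dot z=\varepsilon Y_2(z,\zeta(z,\varepsilon),\varepsilon)$, and the last factor tends to $X$ in $C^m$ as $\varepsilon\to0$. ∎

Hyperbolic cycles and horseshoes persist under small $C^1$ perturbations. So any finite number of attracting advertising cycles can occur when $n\ge3$, and chaotic paths can occur when $n\ge4$. By (7), the assumption on $G$ holds at the open-loop steady state of Proposition 1 whenever $\Delta_1\ne0$. This includes the linear and quadratic example.

## 7. Strategies on the whole state space

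The necessary conditions in Theorems 1 and 2 apply to global equilibria as well as local ones. For sufficiency we have two partial extensions. The first keeps the given profits and removes the restriction on deviations. The second obtains perfection everywhere by changing profits away from $x^*$.

**Proposition 3.**

1. *Consider an analytic equilibrium constructed in Theorem 2, with $G_{ij}<0$. Suppose that $\pi_i$ is continuous on $[0,\infty)^n$ and that $\Pi_i(x)=\pi_i(x)-(\rho+\delta)g_ix_i$ satisfies $\limsup_{|x|\to\infty}\Pi_i(x)<\Pi_i(x^*)$. Then there is a smooth profile on $(0,\infty)^n$, equal to $\phi$ near $x^*$, that is a closed-loop equilibrium from every initial state near $x^*$.*
2. *Consider an equilibrium as in statement 2 of Theorem 1. There are smooth profit functions $\tilde\pi_i$, equal to $\pi_i$ near $x^*$, for which a profile equal to $\phi$ near $x^*$ is a feedback equilibrium on $(0,\infty)^n$, and all its paths converge to $x^*$.*

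*Proof.* 1. Here $\Phi_C<0<\Phi_R$, so the off-diagonal entries of $Q$ have a common value $Q_{12}<0$. With $s_i=\sum_{j\ne i}(x_j-x_j^*)$ we have
$$V_i=V_i^*+g_i(x_i-x_i^*)+Q_{12}s_i+r_i,\qquad r_i=O(|x-x^*|^2).$$
Choose a smooth function $\Theta$ with $\Theta'<0$ and $\Theta(s)=Q_{12}s$ near zero, such that $\rho\sup|\Theta|<\Pi_i(x^*)-\limsup\Pi_i$. Put
$$W_i=V_i^*+g_i(x_i-x_i^*)+\Theta(s_i)+\chi r_i,$$
where $\chi$ is a cutoff function equal to one near $x^*$. By shrinking its support we make $\nabla(\chi r_i)$ uniformly small. Then $\partial W_i/\partial x_j<0$ everywhere for $j\ne i$, and $\partial W_i/\partial x_i$ stays close to $g_i$. Define
$$\mathcal H_i(x,k_{-i})=\max_{k_i\ge0}\{\pi_i-\gamma(k_i)+\nabla W_i\cdot(k-\delta x)\}-\rho W_i .$$

If $k_j=\delta x_j$ for $j\ne i$, then outside a compact set $\mathcal H_i=\Pi_i(x)-\Pi_i(x^*)-\rho\Theta(s_i)<0$. Since $\mathcal H_i$ is strictly decreasing in each $k_j$, the choice $k_j=\delta x_j+\bar k$ with a large constant $\bar k$ gives $\mathcal H_i\le0$ everywhere.

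Near $x^*$ we have $W=V$, so $\mathcal H_i=0$ at $k_{-i}=\phi_{-i}$. Join these two profiles by a second cutoff, supported where $W=V$. As $\mathcal H_i$ is affine in $k_{-i}$, it remains nonpositive. Because $W_i$ is bounded below, no deviation from $x_0$ earns more than $W_i(x_0)$. For $x_0$ near $x^*$ this is the payoff from conforming.

2. Let $\tilde\phi=\chi\phi+(1-\chi)k^*$, with a cutoff $\chi$ of small support. A quadratic Lyapunov function for $J$ decreases along $f$ on this support, and along $-\delta(x-x^*)$ everywhere. Hence all paths of $\tilde\phi$ converge to $x^*$. Put
$$\tilde V_i(x)=(\chi V_i)(x_i^*,x_{-i})+\int_{x_i^*}^{x_i}\gamma_i'\big(\tilde\phi_i(s,x_{-i})\big)\,ds,$$
and define $\tilde\pi_i$ by the first equation of (1). Then (1) holds everywhere, and near $x^*$ we have $\tilde V_i=V_i$ and $\tilde\pi_i=\pi_i$. ∎

The condition in part 1 holds, for example, when three things are true: $\pi_i$ is bounded by a sublinear function of $x_i$; it tends to zero as rival goodwill grows, locally uniformly in $x_i$; and at $x^*$ it exceeds the user cost $(\rho+\delta)g_ix_i^*$. The responses away from $x^*$ need not be credible.

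Part 2 shows that, over the class of smooth profit functions, no condition on the data near $x^*$ can improve on the rank criterion, even for global equilibria. We do not claim that the $\tilde\pi_i$ come from a demand system with given sign properties.

## 8. Concluding Remark

With analytic profits and costs and nonzero cross effects, smoothness, stability and local perfection exclude only the states at which $G$ has rank one. Symmetry restricts the steady state to an open interval of conjectural variations, which does not depend on the discount rate. A ranking of feedback and open-loop advertising therefore needs a further selection of the equilibrium.

We have not determined which local equilibria extend to feedback equilibria on the whole state space for the given demand. Some do not, for instance when a firm would gain by ceasing to advertise and produce.

## Appendix: Construction of the feedback solution in Theorem 1

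Let $r=\operatorname{rank}G\ge2$. We select $r$ firms whose equations are solved by integration. The other $n-r$ firms are made to adjust quickly, and their equations are solved by inverting a diagonally dominant singular operator.

### Step 1. Choice of $Q$

Choose index sets $S$ and $T$ of size $r$ such that the rows in $S$ are independent, the columns in $T$ are independent, and $|S\cap T|$ is as large as possible. Then $G_{ST}$ is invertible. Let $L$ be the complement of $S$, and express the remaining rows as $G_L=CG_S$. If $L$ is empty, all objects indexed by $L$ below are absent.

For $i\in T\setminus S$ and $l\in S\setminus T$ we have $C_{il}=0$. Otherwise we could exchange $l$ for $i$ in $S$ and enlarge $S\cap T$. No row of $G$ is zero, so for each $i\in L$ we can fix $l(i)\in S$ with $C_{i,l(i)}\ne0$.

Choose a bijection between $T\setminus S$ and $S\setminus T$. Let $K$ be the $L\times S$ matrix with entry $s$ at matched pairs and zero elsewhere. By the preceding paragraph,
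$$K_{i,l(i)}=0\quad(i\in L).\tag{8}$$
The determinant of $H=G_{SS}+G_{SL}K$ is a polynomial in $s$ with leading coefficient $\pm\det G_{ST}$. Fix a small $s\ne0$ such that $H$ is invertible and its off-diagonal entries are nonzero. Take $R$ and $\xi$ from Lemma 3, and put $\tilde J=\rho I-R^{-1}H$.

Define $Q_{SS}=R$ and $Q_{LS}=CR$, and let the columns of $Q$ indexed by $L$ be zero. Then $Q$ has zero diagonal. For $\varepsilon\ne0$, (2) is equivalent to
$$F_S-\bar F_S+\varepsilon R^{-1}\mathcal R_S=0,\tag{9}$$
$$\mathcal R_L-C\mathcal R_S=0,\tag{10}$$
where $\bar F_S=\rho y_S-R^{-1}G_Sy$.

We use the coordinates $z=y_S$ and $\eta=y_L-Ky_S$, and the unknowns $v_S$ and $w=v_L-Cv_S$. Then
$$\bar F_S=\tilde Jz-R^{-1}G_{SL}\,\eta .$$
The symbol $\partial_j$ still means $\partial/\partial y_j$. For $i\in L$ it equals $\partial/\partial\eta_i$. Row $i$ of (10) reads
$$u_i^\varepsilon(y,a_i)-\sum_{l\in S}C_{il}\,u_l^\varepsilon(y,a_l)+F\cdot\nabla w_i-\rho w_i=0.\tag{11}$$

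### Step 2. A quadratic solution at $\varepsilon=0$

Fix quadratic forms $\hat v_l$ with $\partial_l\hat v_l=\bar F_l+\delta y_l$ for $l\in S$. For a large number $\Lambda$, put
$$\bar v_l=\hat v_l-\Lambda\sum_{i\in L:\,l(i)=l}\frac{\eta_i^2}{2C_{il}},\qquad\bar w_i=-\frac\Lambda2\eta_i^2+\omega_i,$$
where the quadratic forms $\omega_i$ are to be found. By (8), $\partial_l\bar v_l=\partial_l\hat v_l$, so (9) holds at $\varepsilon=0$. For $i\in L$,
$$a_i=-2\Lambda\eta_i+\partial_i\omega_i+m_i,\qquad m_i:=\sum_{l\in S}C_{il}\,\partial_i\hat v_l.\tag{12}$$

Write $F\cdot\nabla=\sum_{k\in L}a_k\partial_k+\mathcal T$, where $\mathcal T=\sum_{l\in S}\bar F_l\partial_l-\delta\sum_{k\in L}y_k\partial_k$. At $\varepsilon=0$, (11) is
$$P_i-\tfrac12a_i^2+\sum_{k\in L}a_k\partial_k\bar w_i+(\mathcal T-\rho)\bar w_i=0,$$
with a quadratic form $P_i$ that does not depend on $\Lambda$ or $\omega$.

Substitute (12). The terms in $\Lambda^2$ cancel. With the fixed linear form $\ell_i=m_i-\mathcal T\eta_i+\frac\rho2\eta_i$, and with sums over $k\in L\setminus\{i\}$, we obtain
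$$\begin{aligned}&\Lambda\Big[\eta_i\partial_i\omega_i+2\sum_k\eta_k\partial_k\omega_i-\eta_i\ell_i\Big]\\&\qquad=P_i-\tfrac12m_i^2+\tfrac12(\partial_i\omega_i)^2+\sum_k(\partial_k\omega_k+m_k)\,\partial_k\omega_i+(\mathcal T-\rho)\omega_i .\end{aligned}\tag{13}$$

Split every quadratic form into a part that vanishes on $\eta=0$ and a part that depends only on $z$. Write $\omega=\omega'+\omega''$ accordingly, and split (13) in the same way.

Divide the first part of (13) by $\Lambda$. At $1/\Lambda=0$ it says that the bracket vanishes. This determines $\omega'$, because the operator in the bracket annihilates $\omega_i''$ and multiplies each monomial of $\omega_i'$ by a positive integer.

The second part of (13) does not contain $\Lambda$. It equates $(\rho-\tilde Jz\cdot\nabla_z)\omega_i''$ with a function of $\omega'$. This operator is invertible because the eigenvalues of $\tilde J$ are negative.

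Thus at $1/\Lambda=0$ the system has a solution with an invertible block triangular Jacobian. By the implicit function theorem, (13) has a solution $\omega$ for all large $\Lambda$, and this solution stays bounded as $\Lambda\to\infty$.

Denote the resulting linear field $F$ by $Jy$. It has the form
$$\dot\eta=-2\Lambda\eta+O(1)\eta+O(1)z,\qquad\dot z=\tilde Jz+O(1)\eta,\tag{14}$$
where $O(1)$ stands for matrices that are bounded as $\Lambda\to\infty$.

### Step 3. The linearized system

Linearize (9) and (11) at $\varepsilon=0$ around this solution, and denote the increments again by $(v_S,w)$. The linearization is
$$(v_S,w)\longmapsto\big((\partial_lv_l)_{l\in S},\ \mathcal Mv_S-\mathcal Lw\big).\tag{15}$$
Here $\mathcal Mv_S$ is a sum of first derivatives of $v_S$ multiplied by linear forms, and
$$(\mathcal Lw)_i=\rho w_i-Jy\cdot\nabla w_i-(\partial_i\bar w_i-a_i)\,\partial_iw_i-\sum_{k\in L\setminus\{i\}}\partial_k\omega_i\,\partial_kw_k .$$
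By (12), $\partial_i\bar w_i-a_i=\Lambda\eta_i-m_i$. Together with (14) this gives
$$(\mathcal Lw)_i=\Big(\rho+\Lambda\eta_i\partial_i+2\Lambda\sum_{k\in L\setminus\{i\}}\eta_k\partial_k-\tilde Jz\cdot\nabla_z\Big)w_i+(\mathcal Ew)_i .$$
The operator $\mathcal E$ consists of terms of the types $\eta\,\partial_\eta$, $\eta\,\partial_z$ and $z\,\partial_\eta$, with coefficients that are bounded as $\Lambda\to\infty$.

We now choose the coordinates $\tau$ that define the norms. Let $\xi^1=\xi,\xi^2,\dots,\xi^r$ be a basis of left eigenvectors of $\tilde J$, with eigenvalues $-\mu_1,\dots,-\mu_r$. For a small $\kappa>0$ put
$$\tau_1=\xi\cdot z,\qquad\tau_s=\kappa\,\xi^s\cdot z\quad(2\le s\le r),\qquad(\tau_{r+1},\dots,\tau_n)=\kappa^2\eta .$$

For $l\in S$ we have $\partial_l=\xi_l\,\partial/\partial\tau_1+\sum_{s\ge2}O(\kappa)\,\partial/\partial\tau_s$. Hence $\partial_l\mathcal I_1=\xi_l+O(\kappa)$ as an operator on $\mathcal A$, and it preserves degrees. Since $\xi_l\ne0$, it is invertible for small $\kappa$. Therefore $\partial_l:\mathcal A^1\to\mathcal A$ has a bounded right inverse that raises degrees by one.

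In the same coordinates,
$$(\mathcal Lw)_i=\rho w_i+\sum_sd_{is}\,\tau_s\frac{\partial w_i}{\partial\tau_s}+\sum_{s,p,k}E_{is}^{kp}\,\tau_s\frac{\partial w_k}{\partial\tau_p}.$$
For $s\le r$ we have $d_{is}=\mu_s$. The coefficients $E_{is}^{kp}$ then come from terms $z\,\partial_\eta$, so they are $O(\kappa)$ uniformly in $\Lambda$. For $s>r$ we have $d_{is}\ge\Lambda$, and $E_{is}^{kp}$ is bounded in $\Lambda$ for fixed $\kappa$. Fixing first $\kappa$ small and then $\Lambda$ large, we obtain a constant $c_0>0$ with
$$d_{is}-\sum_{k,p}|E_{is}^{kp}|\ge c_0\quad\text{for all }i,s.\tag{16}$$
By (14), the same choices can be made so that the matrix of $J$ in the coordinates $\tau$ has a negative diagonal and is strictly diagonally dominant by columns. By Gershgorin's theorem, all eigenvalues of $J$ then have negative real parts.

Let $w$ be homogeneous of degree $m$, and put $[w]_m=\max_i[w_i]_m$. Choose $i$ and $\nu$ with $|\nu|=m$ and $|\partial_\tau^\nu w_i|=[w]_m$. We have
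$$\partial_\tau^\nu\Big(\tau_s\frac{\partial w_k}{\partial\tau_p}\Big)=\nu_s\,\partial_\tau^{\nu-e_s+e_p}w_k,$$
where the right-hand side is zero if $\nu_s=0$. So (16) gives
$$[\mathcal Lw]_m\ge|\partial_\tau^\nu(\mathcal Lw)_i|\ge c_0\,m\,[w]_m .$$
Thus $\mathcal L$ is injective, hence bijective, in each degree. Summing over $m$ shows that $\mathcal L^{-1}$ is bounded from $(\mathcal A)^L$ to $(\mathcal A^1)^L$.

### Step 4. The nonlinear system

Let the increments $(v_S,w)$ range over series in $\mathcal A^1$ with no terms of degree at most two. For every small $\varepsilon$, the linear part of $F$ and the quadratic part of $\mathcal R$ are then those of Step 2, and there are no terms of lower degree. So the left-hand side of (9) has no terms of degree at most one, and that of (10) has no terms of degree at most two.

These left-hand sides define a smooth map into the corresponding closed subspace of $\mathcal A^n$. The map vanishes when $\varepsilon$ and the increments are zero. By Step 3, its derivative (15) has a bounded right inverse between these spaces: solve first for $v_S$ and then for $w$. The implicit function theorem gives a solution of (9) and (10) for every small $\varepsilon$.

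Fix such an $\varepsilon>0$. We obtain an analytic solution of (1) near $x^*$ with $f(x^*)=0$ and $Df(x^*)=J$. A small sublevel set $U$ of a quadratic Lyapunov function for $J$ is forward invariant, and $\phi>0$ on it. By Section 3, $\phi$ is a feedback equilibrium on $U$, and $x^*$ is exponentially stable. ∎
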